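\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\rm cx}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\intt}{int}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

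\begin{document}

\title{The critical bandwidth for conservative smoothing\\ in sample-based risk-averse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}

Sample-based optimization underestimates risk, and kernel smoothing has been proposed as a remedy. We determine how much smoothing removes the underestimation for all convex losses at once. Let $h_n^*$ be the smallest bandwidth at which the recentered kernel estimator dominates the true distribution in the convex order. For a positive continuous density on a smooth convex body $\Xc\subset\Rb^m$, we find three regimes. If $m\le3$, then $n^{1/4}h_n^*$ has a limit law, which we identify. If $m\ge5$, then $h_n^*$ has exact order $n^{-1/m}$. If $m=4$, there is a sharp threshold, which for the uniform distribution is $(h_n^*)^4\sim|\Xc|\log n/(24\pi^2n)$. The proof rests on a limit theorem for the empirical process indexed by convex Lipschitz functions in dimension four. Divided by $\sqrt{\log n}$, this process hypo-converges to an explicit Monge--Amp\`ere functional. We obtain simultaneous upper bounds for composite and systemic risk, and the exact worst-case bias of sample average approximation in dimension four.

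\textbf{Keywords}
coherent measure of risk, stochastic programming, kernel smoothing, convex order, empirical process

\section{Introduction}

A decision that is optimized on a sample tends to look less risky than it is. This concerns expected losses, coherent measures of risk, and more generally the composite functionals
\begin{equation}\label{e:rho}
\varrho[u,P]=\Eb\Big[f_1\Big(u,\Eb\big[f_2\big(u,\dots\Eb[f_{k+1}(u,X)]\dots,X\big)\big],X\Big)\Big]
\end{equation}
of \cite{DPR}. Here $u$ is a decision and $X$ is a random vector in $\Rb^m$ with distribution $P$. In practice $P$ is replaced by the empirical measure $P_n$ of independent observations $X_1,\dots,X_n$.

Dentcheva and Lin \cite{DL} proposed to use instead the convolution of $P_n$ with a kernel of bandwidth $h$. For losses that are convex in the data, they showed that smoothing raises the estimated optimal value, and that the absolute bias does not increase when $h$ lies below a bound depending on the problem. Composite problems are treated in \cite{DLP}. Chen, Dentcheva, Lin and Stock \cite{CDLS} proved central limit theorems for smoothed vector-valued functionals and reported smaller bias in simulations. Their condition for kernels is $nh^2\to0$, under which smoothing leaves no trace in the limit. These works leave open how much smoothing is needed before the estimates stop being optimistic.

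We answer this question in its uniform version, which is the natural one when several agents evaluate many decisions by different measures of risk. A distribution gives upper bounds for all convex losses precisely when it dominates $P$ in the convex order. Symmetric smoothing cannot correct the sample mean, so we set this $m$-dimensional error aside by recentering; it is restored in Section~\ref{s:app}. Let $h_n^*$ be the least bandwidth at which the recentered estimator dominates $P$, and put
\begin{equation}\label{e:rate}
r_n=n^{-1/2}\ \ (m\le3),\qquad r_n=\sqrt{\log n/n}\ \ (m=4),\qquad r_n=n^{-2/m}\ \ (m\ge5).
\end{equation}
Our main result, Theorem~\ref{t:main}, shows that $(h_n^*)^2$ has exact order $r_n$. The ratio $(h_n^*)^2/r_n$ converges to the supremum of a Gaussian process if $m\le3$, and to a constant if $m=4$. The limits are the same for all kernels with mean zero and unit covariance. For instance, $(h_n^*)^4\sim\log n/(48n)$ for the uniform distribution on the unit ball of $\Rb^4$.

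Dimension four is where the central limit theorem over convex functions breaks down. Theorem~\ref{t:hypo} supplies the limit theorem that takes its place. If $P$ has density $p$, then $f\mapsto r_n^{-1}(P-P_n)f$ hypo-converges on the convex Lipschitz functions to
\[
f\longmapsto\frac1{\pi\sqrt6}\int\sqrt p\,(\det\nabla^2f)^{1/4}\,dx .
\]
For the supremum of $(P-P_n)f$ over this class, the entropy bound of Bronshtein \cite{Br} gives $O(\log n/\sqrt n)$. The order $\sqrt{\log n/n}$ was found recently by Wang \cite{Wa} in convex regression, by an argument that passes to Moreau envelopes. We identify the constant, both globally and near each convex function. Earlier statistical work on the convex order, such as \cite{ACJ,KKRW}, concerns Wasserstein projections of empirical measures rather than domination by smoothing.

The critical dimension resembles planar random matching \cite{AKT,AST}. From Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT}, who computed the matching constants, we take the idea of treating logarithmic frequency as time and lifting martingale controls to random fields. In our problem the constraint is the unbounded cone of positive semidefinite matrices, and the Hessians are only measures. We reduce to bounded Hessians without loss in the constant, by combining Moreau envelopes with Gaussian comparison. We then give two explicit matrix-valued martingales whose values match. Positive semidefinite matrix fields also serve as dual certificates for convex regression in \cite{CLS}. Exact domination requires, in addition, control of convex functions with arbitrarily large slopes near the boundary.

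Section~\ref{s:frame} fixes the setting and lists the tools. Section~\ref{s:four} treats the empirical process in dimension four. Section~\ref{s:band} determines the critical bandwidth. Section~\ref{s:app} gives the consequences for risk-averse optimization, and Section~\ref{s:concl} concludes.

\section{Framework and Preliminaries}\label{s:frame}

The distribution $P$ has a density $p$ that vanishes outside a convex body $\Xc\subset\Rb^m$. We use the following conditions.
\begin{itemize}
\item[(a1)] The restriction of $p$ to $\Xc$ is continuous and positive.
\item[(a2)] The boundary of $\Xc$ is of class $C^2$ (no condition if $m=1$).
\item[(k1)] The kernel $K$ is a probability density with mean zero and covariance matrix $I$.
\end{itemize}
Let $Z$ have density $K$. We write $Qf=\int f\,dQ$ and
\[
K_hf(x)=\Eb f(x+hZ),\qquad b_n=\frac1n\sum_{i=1}^nX_i-\Eb X,\qquad \nu_n=\sqrt n\,(P-P_n).
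\]
For $a\in\Rb^m$, the shifted kernel estimator is defined by $P_{n,h}^{\,a}f=n^{-1}\sum_iK_hf(X_i-a)$. It has the same mean as $P$ exactly when $a=b_n$. The relation $P\cx Q$ means that $Pf\le Qf$ for all convex $f:\Rb^m\to\Rb$.

\begin{definition}
The \emph{critical bandwidth} is $h_n^*=\inf\{h>0:\ P\cx P_{n,h}^{\,b_n}\}$.
\end{definition}

It suffices to test the convex order on smooth convex Lipschitz functions. For these, $K_hf$ is continuous and nondecreasing in $h$. After a translation of the test function, we see that $h<h_n^*$ if and only if
\begin{equation}\label{e:viol}
Pf(\cdot+b_n)>P_nK_hf\quad\text{for some convex }f .
\end{equation}

Let $\Cc$ be the set of convex $1$-Lipschitz functions on $\Rb^m$ with $f(0)=0$. It is compact under locally uniform convergence. For nonsmooth convex $f$, the Laplacian $\Delta f$ is a measure, and $\det\nabla^2f$ refers to the absolutely continuous part of the Hessian. The letters $c,C$ denote positive constants independent of $n$, and $|E|$ is the volume of $E$. We use the following standard facts.

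\begin{itemize}
\item[(F1)] \emph{Entropy and chaining} \cite{Br,VW}. On a fixed cube, $\Cc$ has a uniform $\eps$-net of size $\exp(C\eps^{-m/2})$. Suppose that a process $Y$ on $\Cc$ has $Y_0=0$, that $Y_f-Y_g$ is sub-Gaussian with parameter $\|f-g\|_\infty$, and that $|Y_f-Y_g|\le\sqrt k\,\|f-g\|_\infty$. Then $\Eb\sup|Y_f|$ is at most $C$, $C\log(k+1)$ or $Ck^{1/2-2/m}$, according as $m\le3$, $m=4$ or $m\ge5$.

\item[(F2)] \emph{Talagrand's inequality} \cite[Ch.~12]{BLM}. Let $D_1,\dots,D_N$, $N\ge2$, be suprema of $|\nu_nu|$ over classes with $|u|\le b$ and $Pu^2\le v^2$. Then
\[
\Eb\max_jD_j\le2\max_j\Eb D_j+Cv\sqrt{\log N}+Cb\,n^{-1/2}\log N .
\]

\item[(F3)] \emph{Gaussian suprema} \cite{Ch,BLM}. If two Gaussian processes have equal means and $\Eb(Y_f-Y_g)^2\le\Eb(Y'_f-Y'_g)^2$, then $\Eb\sup Y\le\Eb\sup Y'$. The variance of $\sup Y$ is at most the supremum of the variances of the $Y_f$.

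\item[(F4)] \emph{Yurinskii's coupling} \cite[Ch.~10]{Po}. Let $Y$ be a sum of independent centered vectors of fixed dimension whose third absolute moments add up to at most $\beta\le1$. For each $\eps>0$ there is a centered normal vector $Y'$ with the same covariance such that
\[
\Pb(|Y-Y'|>3\eps)\le C\beta\eps^{-3}\big(1+|\log(\beta\eps^{-3})|\big).
\]
If $\Eb|Y|^4\le C$, the choice $\eps=\beta^{1/8}$ gives $\Eb|Y-Y'|^2\le C\beta^{1/4}$.

\item[(F5)] \emph{Convex functions.} If $f$ is convex on a box or ball $E$, then $\sup_{E/2}|f|\le C|E|^{-1}\int_E|f|$, where $E/2$ is the concentric copy of half the size. If $f\ge0=f(x)$, then the mean of $f$ over the ball $B(x,R)$ is at most $CR^{2-m}\Delta f(B(x,R))$. The latter follows from the divergence theorem, because spherical means are convex in the radius.
\end{itemize}

\section{Limit theorem for the empirical estimator in dimension four}\label{s:four}

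In this section $m=4$, condition (a1) holds, and $D\subset\Xc$ is a convex body. Put $q=p\one_D$ and
\[
\Ec_n(f)=r_n^{-1}(P-P_n)(f\one_D),\qquad
\Ac_D(f)=\frac1{\pi\sqrt6}\int_D\sqrt p\,(\det\nabla^2f)^{1/4}\,dx .
\]
Both quantities are invariant under dilations of the variable and are homogeneous in $f$. We may therefore assume that $\Xc\subset(-\frac14,\frac14)^4$. We identify the unit cube $[-\frac12,\frac12)^4$ with the torus, and let $W$ be white noise on it. Set
\[
L=\big\lceil\exp\big((\log n)^{1/4}\big)\big\rceil,\qquad \delta=Ln^{-1/4},\qquad\Lambda=1/\delta,\qquad\sigma^2=\frac{\log\Lambda}{8\pi^2}\sim\frac{\log n}{32\pi^2}.
\]

\subsection{Gaussian approximation and Moreau envelopes}

Let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto the functions that are affine on each cube of the grid with mesh $\delta$. On each such cube, $\|\Pi u\|_\infty\le C\|u\|_\infty$.

\begin{lemma}\label{l:gauss}
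The sample and $W$ can be coupled so that
\[
\Eb\sup_{f\in\Cc}\big|\nu_n(f\one_D)-W(\sqrt q\,\Pi f)\big|\le C(\log n)^{1/4}.
\]
\end{lemma}

\begin{proof}
We first remove $f-\Pi f$. Consider the cubes $Q$ of the grid with mesh $R=L\delta$ that meet $D$, and denote their centers by $x_Q$. Subtract from $f$ a supporting affine function at $x_Q$. By (F5), the difference has Lipschitz constant at most $a_Q/R$ on $Q$, where $a_Q=CR^{-2}\Delta f(B(x_Q,4R))$. Since $f$ is $1$-Lipschitz, $\sum_Qa_Q\le CR^{-2}$. Thus
\[
|\nu_n((f-\Pi f)\one_D)|\le CR^{-2}\max_QD_Q,\qquad D_Q=\sup_u|\nu_n((u-\Pi u)\one_{Q\cap D})|,
\]
where $u$ runs over the convex $R^{-1}$-Lipschitz functions with $u(x_Q)=0$.

The expected number of observations in $Q$ is at most $CnR^4=CL^8$. Symmetrization and (F1) give $\Eb D_Q\le CR^2\log L$. Since $|u-\Pi u|\le C/L$, fact (F2) yields
\[
\Eb\max_QD_Q\le C\big(R^2\log L+R^2L^{-1}\sqrt{\log n}+L^{-1}n^{-1/2}\log n\big)\le CR^2\log L .
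\]
Hence $f-\Pi f$ contributes $O(\log L)$.

For $\Pi f$, replace the number of observations by a Poisson variable with mean $n$. As $\Pi f$ is uniformly bounded, the expected uniform error is $O(1)$. Now let $Q$ run over the cubes with side $\delta$ that meet $D$, and fix an orthonormal basis of the affine functions on each of them. Let $Y_Q\in\Rb^5$ collect the values of the Poissonized process on this basis, restricted to $D$.

The $Y_Q$ are independent centered compound Poisson vectors, with jumps bounded by $CL^{-2}$ and rates at most $CL^4$. Each is a sum of $L^4$ independent centered vectors with third moments $O(L^{-6})$, and $\Eb|Y_Q|^4\le C$. By (F4) there are normal vectors $Y_Q'$ with $\Eb|Y_Q-Y'_Q|^2\le CL^{-1/2}$, the pairs being independent over $Q$. Their covariances allow us to realize them as the values of $W(\sqrt q\,\cdot)$ on the same bases.

The remaining error is $\sum_Q\langle Y_Q-Y_Q',f_Q\rangle$, where $f_Q$ is the coefficient vector of $\Pi f$ on $Q$ and $|f_Q-g_Q|\le\delta^2\|f-g\|_\infty$. After symmetrization, (F1) applies conditionally with $k\le C\delta^{-4}$. It bounds the expected supremum by
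\[
C\log n\;\Eb\Big(\delta^4\sum_Q|Y_Q-Y'_Q|^2\Big)^{1/2}\le CL^{-1/4}\log n\longrightarrow0 .\qedhere
\]
\end{proof}

The Moreau envelope of $f\in\Cc$ is $f_t(x)=\inf_y\{f(y)+|x-y|^2/(2t)\}$. It is $1$-Lipschitz, with $0\preceq\nabla^2f_t\preceq I/t$ and $|f-f_t|\le t/2$. The map $f\mapsto f_t$ expands distances in the following sense.

\begin{lemma}\label{l:moreau}
Let $w_0,w_1\ge0$ be bounded, measurable and compactly supported, with $w_0(x)\le w_1(y)$ whenever $|x-y|\le t$. Then $\int w_0(f-g)^2\le\int w_1(f_t-g_t)^2$ for all $f,g\in\Cc$.
\end{lemma}

\begin{proof}
By mollification we may take $f$ and $g$ smooth with bounded Hessians. Both envelopes solve $\partial_sf_s+\frac12|\nabla f_s|^2=0$. Hence $f_s-g_s$ is constant along the flow of the vector field $\frac12(\nabla f_s+\nabla g_s)$. This field has norm at most one and nonnegative divergence. Its flow at time $t$ therefore moves points by at most $t$ and has Jacobian at least one. A change of variables gives the claim.
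\end{proof}

\subsection{Two matrix-valued martingales}

Let $\widehat W_\xi$, $\xi\in\mathbb Z^4$, be the Fourier coefficients of $W$, and let $W_\Lambda$ be its Fourier sum over $|\xi|\le\Lambda$. Then $\Eb\|W_\Lambda\|^2_{H^{-2}}\le C\sigma^2$. Write $d\theta$ for the uniform probability measure on the sphere $\mathbb S^3$. For an even continuous function $v$ on $\mathbb S^3$, scalar or matrix-valued, and $0\le s<t\le1$, put
\[
V_{s,t}[v](x)=-\frac1\sigma\sum_{\Lambda^s\log\Lambda<|\xi|\le\Lambda^t}\frac{v(\xi/|\xi|)}{4\pi^2|\xi|^2}\,\widehat W_\xi\,e^{2\pi i\langle\xi,x\rangle}.
\]
Since $\mathbb S^3$ has area $2\pi^2$, comparison with an integral gives
\begin{equation}\label{e:lattice}
\frac1{\sigma^2}\sum_{\Lambda^s\log\Lambda<|\xi|\le\Lambda^t}\frac{v(\xi/|\xi|)}{16\pi^4|\xi|^4}\longrightarrow(t-s)\int v\,d\theta .
\end{equation}

Let $B$ be a cylindrical Brownian motion on the even functions in $L^2(d\theta)$, with time interval $[0,1]$. An \emph{elementary integrand} is a finite sum $a=\sum\psi\,\one_{(s,t]}\,v$, where $v$ is even and continuous, and $\psi$ is a polynomial in finitely many increments $(B_{t'}-B_{s'})(v')$ with $t'\le s$ and $v'$ continuous. Polynomials are dense in the $L^6$ space of a Gaussian measure. Hence every bounded predictable integrand can be approximated by elementary ones in $L^6(\Pb\otimes dt;L^2(d\theta))$. By the Burkholder--Davis--Gundy inequality, the stochastic integrals then converge in $L^6$.

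Let $\psi^\Lambda$ be obtained from $\psi$ by replacing each increment with the field $V_{s',t'}[v']$. We define $a^\Lambda=\sum\psi^\Lambda V_{s,t}[v]$. The next lemma is a second-order version of the lifting in \cite{AGGT}.

\begin{lemma}\label{l:lift}
For an elementary integrand $a$, the following hold as $\Lambda\to\infty$.
\begin{itemize}
\item[(i)] The law of $a^\Lambda(x)$ does not depend on $x$ and converges, with all moments, to that of $\int a\,dB$. Moreover, $\Eb\|a^\Lambda\|^2_{H^{-1}}\to0$.
\item[(ii)] If each $v$ takes values in the symmetric matrices and $\theta^\top v(\theta)\theta=0$, then $\Eb\|\dv\dv a^\Lambda\|_{H^{-2}}^2\to0$.
\item[(iii)] If $a$ is scalar, the stationary field $\phi=\sum\psi^\Lambda\Delta^{-1}V_{s,t}[v]$ satisfies
\[
\Eb\|\nabla^2\phi-(a\theta\theta^\top)^\Lambda\|_6^6\to0,\qquad\Eb\|\phi\|_2^2\to0,\qquad
\frac1\sigma\Eb[W_\Lambda(x)\phi(x)]\to\Eb\int_0^1\!\!\int a\,d\theta\,dt .
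\]
\end{itemize}
\end{lemma}

\begin{proof}
The fields $V_{s,t}[v]$ are jointly stationary and Gaussian. By \eqref{e:lattice}, their covariances at a point converge to those of the increments of $B$. The factor $\psi^\Lambda$ depends only on the $\widehat W_\xi$ with $|\xi|\le\Lambda^s$, and its frequencies $\zeta$ satisfy $|\zeta|\le C\Lambda^s$. The frequencies $\xi$ of $V_{s,t}[v]$ exceed $\Lambda^s\log\Lambda$ in norm. Thus all frequencies of the product exceed $\frac12\log\Lambda$ in norm, and (i) follows.

In (ii) we have $|(\xi+\zeta)^\top v(\xi/|\xi|)(\xi+\zeta)|\le C|\xi+\zeta|^2/\log\Lambda$. The coefficients $\widehat W_\xi$ in $V_{s,t}[v]$ are orthonormal and independent of $\psi^\Lambda$. By Parseval's identity, each term contributes at most $C(\log\Lambda)^{-2}\Eb\|\psi^\Lambda\|_2^2$.

For (iii), note that $\nabla^2\Delta^{-1}V_{s,t}[v]=V_{s,t}[v\theta\theta^\top]$. In every $L^k(\Pb)$ and for $j=1,2$, we have
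\[
\nabla^j\psi^\Lambda=O(\Lambda^{js}),\qquad \nabla^{2-j}\Delta^{-1}V_{s,t}[v]=O\big((\Lambda^s\log\Lambda)^{-j}\big).
\]
The product rule gives the first two limits. By independence, each term of $\sigma^{-1}\Eb[W_\Lambda\phi]$ equals $\Eb\psi^\Lambda$ times the left side of \eqref{e:lattice}. This gives the third limit.
\end{proof}

Below, $\chi\ge0$ is a smooth function with compact support in the open unit cube. We shall use the identity
\begin{equation}\label{e:ellipsoid}
\int(\theta^\top S\theta)^{-2}\,d\theta=(\det S)^{-1/2},\qquad S\succ0,
\end{equation}
which expresses the volume of an ellipsoid in polar coordinates.

\begin{proposition}\label{p:upper}
Let $S\succ0$ with $\det S=1$, and let $M<\infty$. Then
\[
\Eb\sup_f\Big[\frac1\sigma\int W_\Lambda\chi f-\frac1{\sqrt3}\int\chi\langle S,\nabla^2f\rangle\Big]\longrightarrow0,
\]
where $f$ runs over the convex functions on the unit cube with $\|f\|_{W^{2,\infty}}\le M$.
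\end{proposition}

\begin{proof}
Put $S_0=S/\sqrt3$ and solve
\[
dS_t=-N_t\,dB_t,\qquad N_t(\theta)=\frac{4S_t\theta\theta^\top S_t}{3(\theta^\top S_t\theta)^2}-\frac{S_t}{3\,\theta^\top S_t\theta}.
\]
The coefficient is locally Lipschitz on the positive definite cone, and $\theta^\top N_t(\theta)\theta=1$. The eigenvalues of $S_t^{-1}N_t(\theta)$ are $(1,-\frac13,-\frac13,-\frac13)/(\theta^\top S_t\theta)$. It\^o's formula and \eqref{e:ellipsoid} give
\[
d\log\det S_t=-\tfrac23(\det S_t)^{-1/2}dt,\qquad\text{so that}\qquad\sqrt{\det S_t}=(1-t)/3 .
\]
Let $T$ be the minimum of $1-1/j$ and the first time at which $\tr S_t=j$. Up to time $T$, the solution stays in a compact part of the open cone. The stopped trace is a positive martingale, so $\Eb(1-T)\le C/j$.

Redefine $N_t=I$ for $t>T$. Then $\int N\,dB=S_0-S_T+\beta I$, where $\Eb\beta^2=\Eb(1-T)$. If $\lambda_+$ denotes the positive part of the largest eigenvalue, it follows that
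\[
\Eb\lambda_+\Big(\int N\,dB-S_0\Big)\le Cj^{-1/2}.
\]

Fix $\eta>0$ and take $j$ large. Approximate $N-I$ by an elementary integrand $a$. We can keep the constraint of Lemma~\ref{l:lift}(ii) by replacing each $v$ with $v-(\theta^\top v\theta)\theta\theta^\top$. By Lemma~\ref{l:lift}(i), the field $\Sigma=V_{0,1}[I]+a^\Lambda$ can be made to satisfy
\[
\limsup\Eb\int\lambda_+(\Sigma-S_0)\le\eta,\qquad\Eb\|\Sigma\|^2_{H^{-1}}\to0 .
\]
We have $\dv\dv V_{0,1}[I]=\sigma^{-1}(W_\Lambda-W_{\log\Lambda})$ and $\Eb\|W_{\log\Lambda}\|_{H^{-2}}^2=o(\sigma^2)$. Hence, by Lemma~\ref{l:lift}(ii), $\Eb\|\dv\dv\Sigma-\sigma^{-1}W_\Lambda\|^2_{H^{-2}}\to0$.

The functions $\chi f$ are bounded in $H^2$, and $\nabla^2(\chi f)-\chi\nabla^2f$ is bounded in $H^1$. Up to an error whose supremum over $f$ tends to zero in mean, we obtain
\[
\frac1\sigma\int W_\Lambda\chi f=\int\chi\langle\Sigma,\nabla^2f\rangle\le\int\chi\langle S_0,\nabla^2f\rangle+CM\int\lambda_+(\Sigma-S_0).
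\]
The inequality uses $\nabla^2f\succeq0$. Since $\eta$ is arbitrary and $f=0$ is allowed, the proof is complete.
\end{proof}

The lower bound requires a truncation in the spirit of \cite{Mu}. We prove what is needed, using the envelope formula of \cite{ALM}.

\begin{proposition}\label{p:lower}
For $A\succ0$ and $\eta>0$ there is $M$ such that, for every $\eta'>0$,
\[
\liminf\Eb\sup_\phi\frac1\sigma\int W_\Lambda\chi\phi\ \ge\ (1-\eta)\frac4{\sqrt3}(\det A)^{1/4}\int\chi,
\]
where $\phi$ runs over the periodic $C^{1,1}$ functions with $0\preceq A+\nabla^2\phi\preceq2MI$ and $\|\phi\|_{C^1}\le\eta'$.
\end{proposition}

\begin{proof}
\emph{The martingale.} Put $A_0=A$ and $\alpha_t=4/\sqrt{3(1-t)}$, and solve
\[
dA_t=a_t\,\theta\theta^\top dB_t,\qquad a_t(\theta)=\alpha_t(\det A_t)^{-1/4}(\theta^\top A_t^{-1}\theta)^{-2}.
\]
By It\^o's formula and \eqref{e:ellipsoid}, $d\log\det A_t=\alpha_t\,d\beta_t-\frac12\alpha_t^2\,dt$ for a standard Brownian motion $\beta$. The trace is a positive local martingale. Hence the solution exists and is positive definite on $[0,1)$, and
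\[
\Eb(\det A_t)^{1/4}=(\det A)^{1/4}\exp\Big(-\frac3{32}\int_0^t\alpha_s^2\,ds\Big)=(\det A)^{1/4}\sqrt{1-t}.
\]
Since $\int a_t\,d\theta=\alpha_t(\det A_t)^{1/4}$, we get
\begin{equation}\label{e:value}
\Eb\int_0^1\!\!\int a_t\,d\theta\,dt=\frac4{\sqrt3}(\det A)^{1/4}.
\end{equation}

Let $\Mc=\{A':M^{-1}I\preceq A'\preceq MI\}$, and let $T$ be the minimum of $1-1/M$ and the exit time from $\Mc$. For large $M$, stopping at $T$ reduces \eqref{e:value} by a fraction less than $\eta/2$. Fix this $M$, and let $\eps\in(0,1)$. Approximate $a\one_{[0,T]}$ by an elementary integrand and take $\phi$ from Lemma~\ref{l:lift}(iii). With $e=\dist(A+\nabla^2\phi,\Mc)$, we can achieve
\begin{equation}\label{e:almost}
\limsup\Eb\|e\|_6^6\le\eps,\qquad\liminf\frac1\sigma\Eb\int W_\Lambda\chi\phi\ge(1-\eta)\frac4{\sqrt3}(\det A)^{1/4}\int\chi .
\end{equation}

\emph{The truncation.} Let $f(x)=\frac12x^\top Ax+\phi(x)$ on $\Rb^4$. Let $G$ be the periodic set on which the Hardy--Littlewood maximal function of $e^6$ is at most a small number $\eps_0=\eps_0(M)$. Its complement has measure at most $C_M\|e\|_6^6$ in the torus. We claim that
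\begin{equation}\label{e:taylor}
0\le R(y):=f(x+y)-f(x)-\langle\nabla f(x),y\rangle\le M|y|^2\qquad(x\in G,\ y\in\Rb^4).
\end{equation}
The condition defining $G$ is invariant under rescaling about $x$, so we may take $|y|=1$. By Minkowski's inequality, $\bar e(z)=\int_0^1e(x+tz)\,dt$ has norm at most $C\eps_0^{1/6}$ in $L^6(B(0,2))$. On this ball $|\nabla R|\le C(M+\bar e)$. Morrey's inequality therefore bounds a H\"older norm of $R$ by $C_M$. By Taylor's formula, $R(z)$ is within $2\bar e(z)$ of the interval $[\,|z|^2/(2M),\,M|z|^2/2\,]$. A failure of \eqref{e:taylor} would thus force $\bar e\ge c_M$ on a ball of radius $c_M$. This is impossible for small $\eps_0$.

If $G$ is nonempty, let $F$ be the convex envelope of
\[
y\mapsto\inf_{x\in G}\big\{f(x)+\langle\nabla f(x),y-x\rangle+M|y-x|^2\big\}.
\]
Infima and convex envelopes preserve semiconcavity, so $0\preceq\nabla^2F\preceq2MI$. By \eqref{e:taylor}, each paraboloid lies above $f$, and $f$ lies above its tangent planes at the points of $G$. Hence $F=f$ on $G$, and their Hessians agree almost everywhere on $G$. Lattice translations change $f$ by affine functions, so $F-\frac12x^\top Ax$ is periodic. Let $\tilde\phi$ be this function minus its mean. If $G$ is empty, put $\tilde\phi=0$.

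Outside $G$ we have $|\nabla^2(\tilde\phi-\phi)|\le CM+e$. As $\phi$ has mean zero for large $\Lambda$,
\[
\|\tilde\phi-\phi\|_{H^2}\le C_M\min\{1,\|e\|_6^3\}+C\|e\|_2\le C_M\|e\|_6 .
\]
The Hessian of $\tilde\phi$ is bounded, so $\|\tilde\phi\|_{C^1}\le\eta'$ whenever $\|\tilde\phi\|_2\le c(M,\eta')$. The latter condition fails with probability at most $C\eps^{1/3}+o(1)$. In that case we reset $\tilde\phi$ to zero.

Now $\tilde\phi$ is admissible, and $\limsup\Eb\|\tilde\phi-\phi\|^2_{H^2}\le C\eps^{1/3}$ with $C$ independent of $\eps$. Since $\Eb\|W_\Lambda\|_{H^{-2}}^2\le C\sigma^2$, replacing $\phi$ with $\tilde\phi$ in the second part of \eqref{e:almost} costs at most $C\eps^{1/6}$. Let $\eps\to0$.
\end{proof}

\subsection{The hypo-limit}

\begin{theorem}\label{t:hypo}
Let $m=4$, assume (a1), and let $D\subset\Xc$ be a convex body. Then $\Ac_D$ is upper semicontinuous on $\Cc$. For every nonempty closed $F\subset\Cc$ and every nonempty open $O\subset\Cc$,
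\[
\Eb\Big(\sup_F\Ec_n-\sup_F\Ac_D\Big)_+\to0,\qquad\Eb\Big(\sup_O\Ac_D-\sup_O\Ec_n\Big)_+\to0 .
\]
The same holds for $-\Ec_n$. In particular,
\begin{equation}\label{e:const}
\sqrt{\frac n{\log n}}\ \sup_{f\in\Cc}(P-P_n)f\ \xrightarrow{\ L^1\ }\ (72\pi^2)^{-1/4}\Big(\int p^{2/3}dx\Big)^{3/4}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{A dual formula.} Call a smooth positive semidefinite matrix field $S$ \emph{admissible} if it has compact support in the open unit cube and $(\det S)^{1/4}>\sqrt p$ on $D$. Define the continuous functional
\[
\ell_S(f)=\frac1{4\pi\sqrt6}\int f\,\dv\dv S .
\]
We show that $\Ac_D=\inf_S\ell_S$, which implies upper semicontinuity. The inequality $\langle S,A\rangle\ge4(\det S\det A)^{1/4}$ for $S,A\succeq0$ gives $\ell_S\ge\Ac_D$.

Conversely, take a smooth $w\ge0$ with compact support in the open cube and $w>\sqrt p$ on $D$. With a radial mollifier $\varphi_\eps$, put
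\[
A_\eps=\nabla^2(f*\varphi_\eps)+\eps I,\qquad S=\big[w(\det A_\eps)^{1/4}A_\eps^{-1}\big]*\varphi_\eps .
\]
By concavity of $\det^{1/4}$, the field $S$ is admissible for small $\eps$. Also $\pi\sqrt6\,\ell_S(f)\le\int w(\det A_\eps)^{1/4}$. The functions $(\det A_\eps)^{1/4}$ converge almost everywhere to $(\det\nabla^2f)^{1/4}$. They are bounded in $L^4$ of the cube, because the integral of $\det A_\eps$ is the volume of a bounded gradient image. Letting $\eps\to0$, and then $w\to\sqrt q$ in $L^{4/3}$, proves the formula.

\emph{Two estimates.} Suppose that $u$ runs over functions with $\|u\|_2\le C\delta^2$ that lie either in a subspace of dimension $C\delta^{-4}$ or in a set of size $\exp(C\delta^{-4})$. Then
\begin{equation}\label{e:small}
\Eb\sup_u|W(u)|\le C .
\end{equation}
If $u\in H^2$ is supported in a fixed compact subset of the open cube, and $u_\Lambda$ is its Fourier sum over $|\xi|\le\Lambda$, then
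\begin{equation}\label{e:approx}
W(u_\Lambda)=\int W_\Lambda u,\qquad\|u-u_\Lambda\|_2+\|u-\Pi u\|_2\le C\delta^2\|u\|_{H^2}.
\end{equation}

\emph{Upper bound.} We claim that for each admissible $S$,
\begin{equation}\label{e:dualbound}
\Eb\sup_{f\in\Cc}\,[\Ec_n(f)-\ell_S(f)]\to0 .
\end{equation}
The supremum is nonnegative. Moreover, $F$ is covered by finitely many sets $\{\ell_S<\sup_F\Ac_D+\eta\}$. So \eqref{e:dualbound} implies the assertion for closed sets.

A partition of unity provides finitely many cutoffs $\chi_j$ and constant matrices $S_j\succ0$ with $\det S_j=1$, such that $\sum_j\chi_jS_j\preceq S$ and $w:=\sum_j\chi_j>\sqrt p$ on $D$. Fix a small $t>0$, and let $w_0$ equal $\sup_Qq$ on each cube $Q$ of the grid with mesh $\delta$. For large $n$, Lemma~\ref{l:moreau} gives
\begin{equation}\label{e:incr}
\int q\,(\Pi f-\Pi g)^2\le\int w_0(f-g)^2\le\int w^2(f_t-g_t)^2 .
\end{equation}

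Let $\mathcal N\subset\Cc$ be a uniform $\delta^2$-net of size $\exp(C\delta^{-4})$. By Lemma~\ref{l:gauss} and \eqref{e:small}, we may replace $\Ec_n(f)$ in \eqref{e:dualbound} by $W(\sqrt q\,\Pi f)/\sqrt{\log n}$, and $\Cc$ by $\mathcal N$. By \eqref{e:incr} and (F3), replacing $W(\sqrt q\,\Pi f)$ with $W(wf_t)$ can only increase the expectation. By \eqref{e:small} and \eqref{e:approx}, we may then replace $W(wf_t)$ with $\int W_\Lambda wf_t$.

Now apply Proposition~\ref{p:upper} to each pair $(\chi_j,S_j)$, and note that $\sigma/\sqrt{3\log n}\to1/(4\pi\sqrt6)$. The upper limit in \eqref{e:dualbound} is at most
\[
\sup_{f\in\Cc}[\ell_S(f_t)-\ell_S(f)]\le C_S\,t .
\]
Let $t\to0$.

\emph{Lower bound.} We prove a more precise statement. Let $f$ be smooth and convex, and let $\eta>0$. Then there are a compact set $D'\subset\intt D$ and $M'<\infty$ such that, for every $\eta'>0$,
\begin{equation}\label{e:recovery}
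\Eb\Big(\Ac_D(f)-\eta-\sup_{\phi\in\Phi}\Ec_n(\phi)\Big)_+\to0 .
\end{equation}
Here $\Phi$ consists of the $C^{1,1}$ functions supported in $D'$ with $f+\phi$ convex, $|\nabla^2\phi|\le M'$ and $\|\phi\|_{C^1}\le\eta'$.

Choose finitely many disjoint closed cubes $Q_j\subset\intt D$, matrices $A_j$ with $0\prec A_j\prec\nabla^2f$ on $Q_j$, and cutoffs $0\le\chi_j\le1$ supported in $\intt Q_j$. With $p_j=\min_{Q_j}p$, we can arrange that
\[
\frac1{\pi\sqrt6}\sum_j\sqrt{p_j}\,(\det A_j)^{1/4}\int\chi_j>\Ac_D(f)-\eta/2 .
\]
Let $\phi_j$ run over the class of Proposition~\ref{p:lower} for $A_j$, with a small relative loss. If the $C^1$ bound in that class is small enough, then $\sum_j\chi_j\phi_j\in\Phi$ for $D'=\bigcup_jQ_j$ and some $M'$ independent of $\eta'$. By (F3), \eqref{e:small} and \eqref{e:approx},
\begin{align*}
\Eb\sup_{\phi\in\Phi}W(\sqrt q\,\Pi\phi)&\ge\sum_j\sqrt{p_j}\;\Eb\sup_{\phi_j}W(\Pi(\chi_j\phi_j))\\
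&\ge\sum_j\sqrt{p_j}\;\Eb\sup_{\phi_j}\int W_\Lambda\chi_j\phi_j-C .
\end{align*}
By Proposition~\ref{p:lower}, this is eventually at least $(\Ac_D(f)-\eta)\sqrt{\log n}$. The supremum on the left has bounded variance by (F3). On the unit cube each $\phi$ is, up to a bounded constant, a difference of two bounded multiples of elements of $\Cc$. So Lemma~\ref{l:gauss} applies and gives \eqref{e:recovery}.

Given $f\in O$, mollify it, multiply it by a factor slightly below one, and subtract its value at zero. By Fatou's lemma, we obtain a smooth element of $O$ with Lipschitz constant below one, at an arbitrarily small loss in $\Ac_D$. For small $\eta'$, adding $\phi-\phi(0)$ keeps it in $O$. Since $\Ec_n\to0$ in mean at each fixed function, \eqref{e:recovery} gives the assertion for open sets. The statements for $-\Ec_n$ follow because $-W$ is also white noise.

\emph{The constant.} For $f\in\Cc$, the integral of $\det\nabla^2f$ is at most $\pi^2/2$, the volume of the unit ball. H\"older's inequality gives
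\[
\Ac_\Xc(f)\le\frac{(\pi^2/2)^{1/4}}{\pi\sqrt6}\Big(\int p^{2/3}\Big)^{3/4},
\]
which is the right side of \eqref{e:const}. By Brenier's theorem, there is $f\in\Cc$ whose gradient transports the density proportional to $p^{2/3}$ to the uniform distribution on the ball. The Monge--Amp\`ere equation holds for it almost everywhere \cite[Section~4]{Mc}, so it attains equality.
\end{proof}

\section{Limit theorem for the critical bandwidth}\label{s:band}

Now $m$ is arbitrary, and (a1), (a2) and (k1) hold. We take $\Eb X=0$. Let $\gamma$ be the gauge of $\Xc$, which is $C^2$ away from the origin. For $t\in[\frac12,2]$ and smooth convex $f$, put
\[
\Xc_t=\{\gamma<t\},\qquad[f]_t=\int_{\Xc_t}(|f|+\Delta f)\,dx .
\]
Since $|\nabla^2f|\le\Delta f$, the number $[f]_t$ controls the norm of $f$ in $W^{2,1}(\Xc_t)$. The trace inequality on the level sets of $\gamma$ gives
\begin{equation}\label{e:trace}
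\int_{\Xc_{t_2}\setminus\Xc_{t_1}}(|f|+|\nabla f|)\le C(t_2-t_1)[f]_t,\qquad\tfrac14\le t_1<t_2\le t .
\end{equation}
By (F5) and the Poincar\'e inequality,
\begin{equation}\label{e:pinned}
[f]_t\le C\int_{\Xc_t}\Delta f\qquad\text{if }f(0)=0\text{ and }\nabla f(0)=0 .
\end{equation}

\subsection{The gain from smoothing and the error near the boundary}

Taylor's formula expresses the gain from smoothing as
\begin{equation}\label{e:gain}
G(s):=h^{-2}\int_{\Xc_{1-s}}(K_hf-f)\,dP=\frac12\int\langle\Gamma_s,\nabla^2f\rangle\,dy,
\end{equation}
where
\[
\Gamma_s(y)=2\int_0^1(1-t)\,\Eb\big[(p\one_{\Xc_{1-s}})(y-thZ)\,ZZ^\top\big]\,dt\succeq0 .
\]

\begin{lemma}\label{l:gain}
There is $\kappa>0$ such that, for small $h$ and $0\le s\le\kappa h$, we have $\Gamma_s\succeq cI$ on $\Xc_{1+\kappa h}$. As $h\to0$, $\Gamma_s\to pI$ uniformly in such $s$ and on compact subsets of $\intt\Xc$.
\end{lemma}

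\begin{proof}
The second claim follows by dominated convergence. For the first, it suffices to consider $\gamma(y)\ge\frac12$. As $Z$ has a density and mean zero, the matrix $\Eb[ZZ^\top;\langle v,Z\rangle>0]$ is positive definite for each $v\ne0$. By compactness there is $c_1>0$ such that
\[
\Eb\big[ZZ^\top;\ \langle\nabla\gamma(y),Z\rangle>c_1,\ |Z|<1/c_1\big]\succeq c_1I\qquad\text{for all }y\ne0 .
\]
On this event, for $t\in[\frac12,1]$ and $y\in\Xc_{1+\kappa h}$,
\[
\gamma(y-thZ)\le1+\kappa h-c_1h/2+Ch^2<1-\kappa h,
\]
provided that $\kappa=c_1/5$ and $h$ is small.
\end{proof}

The next lemma makes no assumption on the Lipschitz constant. It uses the fact that a layer of thickness $s$ along a $C^2$ boundary contains boxes of width of order $\sqrt s$.

\begin{lemma}\label{l:layer}
Let $\frac12\le t\le1$, let $s>0$ be small, and let $ns^{(m+1)/2}$ be sufficiently large. Then
\[
\Eb\sup\Big\{\big|(P-P_n)(f\one_{\Xc_{t+s}\setminus\Xc_t})\big|:\ f\text{ smooth and convex},\ [f]_{t+5s/4}\le1\Big\}\le Cs^{1/5}r_n .
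\]
\end{lemma}

\begin{proof}
\emph{One box.} Let $E$ be a box of small volume with $N=n|E|\ge2$, and let $B\subset E/4$ be measurable. We claim that
\begin{equation}\label{e:box}
\Eb\sup\big\{|(P-P_n)(u\one_B)|:\ u\text{ convex and }|u|\le1\text{ on }E/2\big\}\le C|E|\,r_N .
\end{equation}
After an affine map of $E/4$ onto the unit cube, these functions have bounded Lipschitz constants. For $k\ge2$ independent uniform points of $E/4$, the expected supremum of their absolute Rademacher sums is at most $Ckr_k$. This follows from (F1) if $m\ne4$, and from Theorem~\ref{t:hypo} and desymmetrization if $m=4$.

Since $p$ is bounded, the observations in $B$ can be realized as a subset of a binomial number of such points, with mean at most $CN$. Deleting points does not increase the expected Rademacher supremum. Symmetrization and the bound $kr_k\le C(N+k)r_N$ give \eqref{e:box}.

\emph{Cells.} Project the faces of $[-1,1]^m$ radially onto $\partial\Xc$. Each face gives a parametrization $\omega:[0,1]^{m-1}\to\partial\Xc$ and bi-Lipschitz coordinates $x=z\,\omega(y)$, with $z=\gamma(x)$. Split $[t,t+s)$ into boundedly many intervals $J$ of length about $c_1s$, and $[0,1]^{m-1}$ into dyadic cubes of side about $c_1\sqrt s$. This divides the layer into cells $B$.

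Around a point $x$ of each cell, take a box $E_B$ of half-width $c_0s$ in the direction of $\nabla\gamma(x)$ and $c_0\sqrt s$ in the orthogonal directions. Choose $c_0$ small, and then $c_1$ much smaller. Taylor's formula for $\gamma$ shows that
\[
B\subset E_B/4,\qquad E_B\subset\Xc_{t+5s/4}\setminus\Xc_{t-s/4}.
\]
These boxes have bounded overlap and a common volume $|E|\asymp s^{(m+1)/2}$. By (F5), the Poincar\'e inequality and \eqref{e:trace},
\[
\sum_B\osc_{E_B/2}f\le C\sqrt s\,|E|^{-1}\sum_B\int_{E_B}|\nabla f|\le Cs^{(2-m)/2}.
\]

Let $f_B$ be the average of $f$ over $B$ in the coordinates $(z,y)$. By \eqref{e:box} and (F2), the contribution of $\sum_B(f-f_B)\one_B$ to the expected supremum is at most
\begin{equation}\label{e:cells}
C\log(1/s)\,s^{(2-m)/2}|E|\,r_N\le C\log(1/s)\,s^{1/4}r_n .
\end{equation}
Indeed, $r_N\le|E|^{-\min\{1/2,\,2/m\}}r_n$. The resulting exponent of $s$ is $(5-m)/4$ for $m\le4$, and $1/2-1/m$ for $m\ge5$.

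\emph{Cell averages.} Fix a face and an interval $J$. By \eqref{e:trace}, the function $y\mapsto|J|^{-1}\int_Jf(z\omega(y))\,dz$ is bounded in $W^{1,1}$. Write its averages $f_B$ as telescoping sums along the dyadic cubes. By the Poincar\'e inequality, the absolute increments at side length $\lambda$ add up to at most $C\lambda^{2-m}$.

The corresponding subsets of the layer have probability at most $Cs\lambda^{m-1}$. By (F2), this level contributes at most
\[
C\log(1/s)\,s^{1/2}\lambda^{(3-m)/2}n^{-1/2}.
\]
For $m\le3$ this is at most $C\log(1/s)s^{1/2}r_n$. For $m\ge4$ it is largest when $\lambda\asymp\sqrt s$, and it is then bounded by \eqref{e:cells} because $N^{-1/2}\le Cr_N$. There are $O(\log(1/s))$ levels, and $s^{1/4}\log^2(1/s)\le Cs^{1/5}$.
\end{proof}

\subsection{The main theorem}

Let $\Kc$ be the set of smooth convex Lipschitz functions on $\Rb^m$ that have bounded Hessian and satisfy $P\Delta f\le2$. Let $\Gb$ be the $P$-Brownian bridge, that is, the centered Gaussian process with covariance $P(fg)-Pf\,Pg$. Suprema of $\Gb$ over $\Kc$ are taken over a countable subset that is dense in the norm of $C^2(\Xc)$.

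\begin{theorem}\label{t:main}
Assume (a1), (a2) and (k1).
\begin{itemize}
\item[(i)] If $m\le3$, then
\[
\sqrt n\,(h_n^*)^2\xrightarrow{\ d\ }\Theta=\sup_{f\in\Kc}\Gb\big(f-\langle P\nabla f,\cdot\rangle\big),
\]
and $0<\Theta<\infty$ almost surely.
\item[(ii)] If $m=4$, then
\[
\sqrt{\frac n{\log n}}\,(h_n^*)^2\xrightarrow{\ \Pb\ }\Theta=\frac1{\pi\sqrt6}\sup_{f\in\Kc}\int\sqrt p\,(\det\nabla^2f)^{1/4}dx .
\]
Here $0<\Theta\le(24\pi^2\min_\Xc p)^{-1/2}$. If $P$ is uniform, then $\Theta^2=|\Xc|/(24\pi^2)$.
\item[(iii)] If $m\ge5$, there are $0<c<C<\infty$ such that $\Pb(c\le n^{1/m}h_n^*\le C)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\tau>0$, put $h^2=\tau r_n$, and let $\pi_n(\tau)=\Pb((h_n^*)^2>\tau r_n)$. This is the probability of \eqref{e:viol}. We write $g=K_hf$. The constants in Steps 1--3 do not depend on $\tau$ once $n$ is large. Since $b_n=O_\Pb(n^{-1/2})$, we may work on the event $\gamma(b_n)<\kappa h/2$.

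\emph{Step 1: normalizing a violating function.} Let a smooth convex $f$ satisfy \eqref{e:viol}. Adding an affine function does not affect this inequality, so we take $f(0)=0$ and $\nabla f(0)=0$. Let $\ell$ be the Lipschitz constant of $f$ on $\Xc_{1+\kappa h/2}$. It is positive, as otherwise $Pf(\cdot+b_n)=0\le P_ng$.

Replace $f$ with $\inf_y\{f(y)+\ell|\cdot-y|\}$. This leaves $f$ unchanged on $\Xc_{1+\kappa h/2}$ and does not increase $g$. Then mollify slightly and subtract the tangent plane at zero again. The strict inequality \eqref{e:viol} persists. The global Lipschitz constant of the new $f$ is at most twice its Lipschitz constant on $\Xc_{1+\kappa h/2}$. By (F5), the latter is at most $Ch^{-m-1}[f]_{1+\kappa h}$. Lemma~\ref{l:gain} and \eqref{e:pinned} now give
\[
0<G(\kappa h)\le G(0)\le Ch^{-m-2}G(\kappa h).
\]

Let $s_0\in(\kappa h/2,\kappa h]$ be a power of two. For small $h$, the last display shows that one of the numbers $s_*=8^{-j}s_0$, $0\le j<10(m+3)$, satisfies $G(s_*/8)\le h^{-1/10}G(s_*)$. Multiplying $f$ by a positive constant, we arrange that
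\begin{equation}\label{e:normal}
G(s_*)=1,\qquad G(s_*/8)\le h^{-1/10}.
\end{equation}

Let $\Fc_n$ be the deterministic class of smooth convex functions, with bounded derivatives of all positive orders, that vanish to first order at zero and satisfy \eqref{e:normal} for one of these $s_*$. For $f\in\Fc_n$,
\begin{equation}\label{e:norms}
[f]_{1+\kappa h}\le C,\qquad[g]_{1-2s_*}\le C,\qquad[g]_{1-s_*/4}\le Ch^{-1/10}.
\end{equation}
The first bound follows from Lemma~\ref{l:gain} and \eqref{e:pinned}. For the others, take a cutoff $0\le\chi\le1$ that equals one on $\Xc_{1-2s}$, is supported in $\Xc_{1-s}$, and has $|\Delta\chi|\le Cs^{-2}$. Then
\[
\int\chi\Delta g=\int\chi\Delta f+\int(g-f)\Delta\chi\le C+C(h/s)^2G(s),
\]
and $\int\chi g\le C+Ch^2G(s)$. Use $s=s_*$ and $s=s_*/8$.

\emph{Step 2: removing the boundary.} Let $u$ equal $g$ on $\Xc_{1-s_*}$ and $f$ elsewhere. Then $u\le g$ and $Pu=Pf+h^2$. By Taylor's formula and \eqref{e:norms},
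\[
Pf(\cdot+b_n)\le Pf+\langle b_n,P\nabla f\rangle+C|b_n|^2 .
\]
Thus \eqref{e:viol} implies $h^2<(P-P_n)u+\langle b_n,P\nabla f\rangle+C|b_n|^2$.

Fix a small power of two $\eps$, and let $D$ be the closure of $\Xc_{1-\eps}$. Apply Lemma~\ref{l:layer} to $g$ on the layers $\Xc_{1-s}\setminus\Xc_{1-2s}$, where $s\in[s_*,\eps/2]$ runs over the powers of two. Apply it also to $f$ on $\Xc_1\setminus\Xc_{1-s_*}$. This is permitted because $nh^{(m+1)/2}\to\infty$.

By \eqref{e:norms}, the layers with $s\ge4s_*$ contribute at most $C\eps^{1/5}r_n$ in total. The remaining three contribute at most $Ch^{1/5-1/10}r_n$. There are boundedly many possible values of $s_*$. Hence \eqref{e:viol} implies
\begin{equation}\label{e:reduced}
\tau<r_n^{-1}\sup_{f\in\Fc_n}\big[(P-P_n)(g\one_D)+\langle b_n,P\nabla f\rangle\big]+R_n,
\end{equation}
where $R_n\ge0$ and $\limsup_n\Eb R_n\le C\eps^{1/5}$. Here $|P\nabla f|\le C$. By (F5), the values and the Lipschitz constant of $g$ on $D$ are bounded by some $C_\eps$.

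\emph{Step 3: limits of normalized functions.} By \eqref{e:norms}, any sequence of functions $f\in\Fc_n$ with $n\to\infty$ has a subsequence that converges locally uniformly in $\intt\Xc$ to a convex function $\bar f$. By \eqref{e:normal}, the corresponding functions $g$ have the same limit. By \eqref{e:gain} and Lemma~\ref{l:gain},
\[
\int_{\intt\Xc}p\,d(\Delta\bar f)\le2,\qquad\int_\Xc|\bar f|\le C .
\]

We approximate $\bar f$ as follows. Take $\bar f(t\,\cdot)$ with $t<1$ close to one, extend it from a neighborhood of $\Xc$ as a convex Lipschitz function, mollify it, and multiply it by a factor close to one. Since $p$ is uniformly continuous and positive on $\Xc$, this shows that $\bar f$ is a locally uniform limit of functions from
\[
\Kc'=\{f\in\Kc:[f]_1\le C'\}
\]
for a suitable constant $C'$. By \eqref{e:pinned}, we may take $C'$ so large that each $f\in\Kc$ differs from an element of $\Kc'$ by an affine function. If $m=4$, a change of variables and Fatou's lemma along this approximation give $\Ac_\Xc(\bar f)\le\Theta$.

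\emph{Step 4: proof of (i).} Put
\[
\Theta_\eps=\sup_{f\in\Kc'}\Gb\big(f\one_D-\langle P\nabla f,\cdot\rangle\big).
\]
For $m\le3$, convex functions with bounded values and slopes, multiplied by $\one_D$, form a Donsker class by (F1). In particular $\Theta_\eps<\infty$. By the finite-dimensional central limit theorem and Fatou's lemma, Lemma~\ref{l:layer} holds for $\Gb$ with the bound $Cs^{1/5}$. Summing over the layers gives $\Theta<\infty$ and $\Eb|\Theta-\Theta_\eps|\le C\eps^{1/5}$.

By Step 3, for each $f\in\Fc_n$ there is $f'\in\Kc'$ that is within $o(1)$ of both $f$ and $g$ on $\Xc_{1-\eps/2}$, uniformly over $\Fc_n$. By convexity, $\nabla f-\nabla f'\to0$ in $L^1(D)$. With \eqref{e:trace}, this gives $|P\nabla f-P\nabla f'|\le C\eps+o(1)$. Note also that $\sqrt n\,\langle b_n,v\rangle=-\nu_n\langle v,\cdot\rangle$. Asymptotic equicontinuity and \eqref{e:reduced} yield, for each $\eta>0$,
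\[
\limsup_n\pi_n(\tau)\le\Pb(\Theta_\eps\ge\tau-\eta)+C\eps^{1/5}/\eta .
\]
Letting $\eps\to0$ and then $\eta\to0$, we obtain $\limsup\pi_n(\tau)\le\Pb(\Theta\ge\tau)$.

Conversely, for each fixed $f\in\Kc$,
\[
\sqrt n\,[Pf(\cdot+b_n)-P_ng]=\nu_n\big(f-\langle P\nabla f,\cdot\rangle\big)-\tfrac\tau2P\Delta f+o_\Pb(1).
\]
Using finite subsets of $\Kc$, we get $\liminf\pi_n(\tau)\ge\Pb(\Theta>\tau)$. This proves convergence in distribution.

To see that $\Theta>0$, choose $f_j\in\Kc$ that depend only on $x_1$ and, on $\Xc$, are nonzero only within distance $1/j$ of the two ends of the range of $x_1$. Balance the two ends so that $P\nabla f_j=0$. After centering and normalization, the $f_j$ converge weakly to zero in $L^2(P)$. For every $k$ we can therefore select $k$ of the variables $\Gb f_j$ with arbitrarily small correlations. Hence $\Pb(\Theta\le0)\le2^{-k}$.

\emph{Step 5: proof of (ii).} Extend $g-g(0)$ from $D$ to an element of $C_\eps\Cc$. Let $F_N$ be the closure of the set of these extensions for $f\in\bigcup_{n\ge N}\Fc_n$. The $F_N$ are decreasing compact sets, and $\Ac_D\le\Theta$ on their intersection by Step 3. By upper semicontinuity, $\Ac_D\le\Theta+\eps$ on some $F_N$.

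Since $b_n=o_\Pb(r_n)$, Theorem~\ref{t:hypo} bounds the right side of \eqref{e:reduced} by $\Theta+\eps+R_n+o_\Pb(1)$. As $\eps$ is arbitrary, $\pi_n(\tau)\to0$ for $\tau>\Theta$.

Now let $\tau<\Theta$. Choose $f\in\Kc$ and $\eta>0$ with $\Ac_\Xc(f)-\eta>\tau(1+\eta)$. Take $\Phi$ from \eqref{e:recovery} with $D=\Xc$, and put $\psi_\phi=h^{-2}(K_h\phi-\phi)$. These functions are uniformly bounded. By (F1), for each $\beta>0$ they have a uniform $\beta$-net whose size has logarithm at most $C\beta^{-2}h^{-4}=o(n)$. Hoeffding's inequality gives
\[
\sup_{\phi\in\Phi}|(P-P_n)\psi_\phi|=o_\Pb(1).
\]
By \eqref{e:gain} and Lemma~\ref{l:gain}, $P\psi_\phi=\frac12\int p\Delta\phi+o(1)$ uniformly on $\Phi$. Approximate $p$ uniformly on $D'$ by a smooth function and integrate by parts. Since $M'$ does not depend on $\eta'$, we get $\frac12\int p\Delta\phi\le\eta$ on $\Phi$ for small $\eta'$. Consequently, uniformly on $\Phi$,
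\[
r_n^{-1}\big[P(f+\phi)(\cdot+b_n)-P_nK_h(f+\phi)\big]\ge\Ec_n(\phi)-\tau(1+\eta)-o_\Pb(1).
\]
By \eqref{e:recovery}, with probability tending to one this is positive for some $\phi\in\Phi$. Hence $\pi_n(\tau)\to1$.

The upper bound on $\Theta$ follows from $(\det\nabla^2f)^{1/4}\le\Delta f/4$. A function that equals $|x|^2/4$ on $\Xc$ shows that $\Theta>0$, and attains the bound when $P$ is uniform.

\emph{Step 6: proof of (iii).} Use (F1) on a fixed inner body and Lemma~\ref{l:layer} on the remaining layers of $D$. For large $n$, the variable $r_n^{-1}\sup_{\Fc_n}|(P-P_n)(g\one_D)|$ then has mean at most a constant $C_0$ independent of $\eps$ and $\tau$. By the Efron--Stein inequality, its variance is at most $C_\eps/(nr_n^2)\to0$. Again $b_n=o_\Pb(r_n)$. As $\eps$ is arbitrary, \eqref{e:reduced} gives $\pi_n(\tau)\to0$ for $\tau>C_0$.

For the lower bound, take a smooth partition of unity on the grid with mesh $\lambda=c_0n^{-1/m}$. Let $\zeta$ be the sum of those members whose supports contain an observation. Then $P_n\zeta=1$ and $|\nabla^2\zeta|\le C_1\lambda^{-2}$. Also $P\zeta\le Cn\lambda^m\le\frac12$ for small $c_0$. The function $f=\frac12|x|^2-\lambda^2\zeta/C_1$ satisfies $0\preceq\nabla^2f\preceq2I$, and
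\[
Pf(\cdot+b_n)-P_nK_hf\ge\frac{\lambda^2}{2C_1}-mh^2-O_\Pb(n^{-1/2}).
\]
Hence $\pi_n(\tau)\to1$ for small $\tau$.
\end{proof}

\section{Application}\label{s:app}

\subsection{Simultaneous upper bounds for composite and systemic risk}

Call a functional $\varrho$ \emph{order consistent} if $Q\cx Q'$ implies $\varrho[u,Q]\le\varrho[u,Q']$ for every decision $u$. The following functionals have this property wherever they are defined.
\begin{itemize}
\item The functional \eqref{e:rho}, if each component of each $f_j$ is convex in the data and nondecreasing in the inner expectation. This follows by induction from the innermost layer.
\item Any law-invariant, lower semicontinuous coherent measure of risk, applied to a loss that is convex in the data \cite[Ch.~6]{SDR}. This includes the Average Value-at-Risk, the mean-upper-semideviations and the higher-order measures.
\item Any nondecreasing aggregation of such functionals, for instance the systemic risk obtained in \cite{CDLS} from an outer coherent measure.
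\end{itemize}
The unknown shift $b_n$ is handled by a maximization over a small ball in $\Rb^m$. Given $h_n$ and $a_n$, define
\[
\bar\varrho_n[u]=\sup_{|a|\le a_n}\varrho[u,P_{n,h_n}^{\,a}].
\]

\begin{corollary}\label{c:safe}
Assume (a1), (a2), (k1) and $\sqrt n\,a_n\to\infty$. Suppose that $h_n^2/r_n\to\infty$, or that $m=4$ and $\liminf h_n^2/r_n>\Theta$. Then, with probability tending to one,
\[
\varrho[u,P]\le\bar\varrho_n[u]\qquad\text{for all order consistent $\varrho$ and all decisions }u .
\]
For expectations of convex $1$-Lipschitz losses, the excess is $O_\Pb(h_n^2+a_n)$ uniformly.

Conversely, suppose that $h_n^2/r_n\to0$, or that $m=4$ and $\limsup h_n^2/r_n<\Theta$. Then, with probability tending to one, no $P_{n,h_n}^{\,a}$ dominates $P$ in the convex order.
\end{corollary}

\begin{proof}
The inequality holds on the event $\{h_n\ge h_n^*,\ |b_n|\le a_n\}$, whose probability tends to one by Theorem~\ref{t:main}.

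For $f\in\Cc$, the measure $\Delta f$ gives bounded mass to all translates of $\Xc$. So $P(K_hf-f)\le Ch^2$ by \eqref{e:gain} and mollification. Up to a constant, $K_hf$ belongs to $\Cc$. Moreover, $\sup_\Cc|(P-P_n)f|=O_\Pb(r_n)$ by (F1) and Theorem~\ref{t:hypo}. This bounds the excess.

For the converse, domination forces equal means, hence $a=b_n$, and Theorem~\ref{t:main} applies.
\end{proof}

In particular, the true risk of a minimizer of $\bar\varrho_n$ does not exceed the reported optimal value. The bandwidth does not depend on the dimension of the decision, the depth of the composition or the number of agents. The choice $h_n=n^{-1/\max\{m,4\}}\log n$ requires no knowledge of $p$.

Bandwidths with $nh_n^2\to0$, as in the central limit theorems of \cite{CDLS}, lie below the threshold in every dimension. The usual density-estimation bandwidths, of order $n^{-1/(m+4)}$, lie above it by a power of $n$.

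\subsection{The worst-case bias of sample average approximation}

Consider the programs $\vartheta=\min_{u\in U}PF(u,\cdot)$, where $U$ is a compact metric space and $F$ is continuous, and convex and $1$-Lipschitz in the data. Let $\vartheta_n=\min_{u\in U}P_nF(u,\cdot)$.

\begin{corollary}
If $m=4$ and (a1) holds, then
\[
\sup_{U,F}\,\big(\vartheta-\Eb\vartheta_n\big)\sim(72\pi^2)^{-1/4}\Big(\int p^{2/3}dx\Big)^{3/4}\sqrt{\frac{\log n}n}.
\]
\end{corollary}

\begin{proof}
For every program, $\vartheta-\vartheta_n\le\sup_{f\in\Cc}(P-P_n)f$. Equality holds for $U=\Cc$ and $F(f,x)=f(x)-Pf$. Apply \eqref{e:const}.
\end{proof}

\section{Conclusions}\label{s:concl}

Once the error in the mean is accounted for, a single kernel estimator gives upper bounds for all order consistent risk functionals. The variance that the kernel must add has exact order $r_n$. The threshold has a Gaussian-supremum limit law in dimensions up to three. In dimension four it is deterministic and is governed by a Monge--Amp\`ere functional, which also gives the worst-case bias of the empirical estimator.

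For $m\ge5$ we have obtained the order of the threshold, but not the existence of a limiting constant. The smoothness of the boundary is used only in Section~\ref{s:band}. The critical bandwidth for polytopes and for unbounded supports is not determined here.

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984), 259--264.

\bibitem{ACJ} A.~Alfonsi, J.~Corbetta and B.~Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. arXiv:1709.05287.

\bibitem{AST} L.~Ambrosio, F.~Stra and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173 (2019), 433--477.

\bibitem{AGGT} V.~Armegioiu, M.~Goldman, F.~Grotto and D.~Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

\bibitem{ALM} D.~Azagra, E.~Le Gruyer and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274 (2018), 3003--3032.

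\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Br} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17 (1976), 393--398.

\bibitem{Ch} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.

\bibitem{CDLS} H.~Chen, D.~Dentcheva, Y.~Lin and G.~J. Stock. Central limit theorems for vector-valued composite functionals with smoothing and applications. arXiv:2412.19367.

\bibitem{DL} D.~Dentcheva and Y.~Lin. Bias reduction in sample-based optimization. arXiv:2103.07553.

\bibitem{DLP} D.~Dentcheva, Y.~Lin and S.~Penev. Stability and sample-based approximations of composite stochastic optimization problems. \emph{Oper. Res.} 71 (2023), 1871--1888.

\bibitem{DPR} D.~Dentcheva, S.~Penev and A.~Ruszczy\'nski. Statistical estimation of composite risk functionals and risk optimization problems. \emph{Ann. Inst. Statist. Math.} 69 (2017), 737--760.

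\bibitem{KKRW} J.~Kim, Y.-H. Kim, Y.~Ruan and A.~Warren. Statistical inference of convex order by Wasserstein projection. arXiv:2406.02840.

\bibitem{Mc} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem{Mu} S.~M\"uller. A sharp version of Zhang's theorem on truncating sequences of gradients. \emph{Trans. Amer. Math. Soc.} 351 (1999), 4585--4597.

\bibitem{CLS} \emph{On the risk of convex least squares at a strongly convex function}. Preprint, arXiv:2612.45956.

\bibitem{Po} D.~Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. Third edition, SIAM, 2021.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

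\bibitem{Wa} X.~Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

\end{thebibliography}

\end{document}
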